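# Feature Identification by VAGA: Doubly Exponential Worst-Case Bounds for Regularized Multitask Learning on Nearly Orthonormal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number $N$ of iterations after which the viscosity-based accelerated gradient algorithm (VAGA) has the same nonzero rows as the solution of the $\ell_{21}$-regularized multitask regression problem. We use exact arithmetic, unit step size, zero initial point and viscosity $\beta_n=1/(n+1)$. All datasets are nondegenerate and have Gram matrices close to the identity.

We give a dataset with two tasks, $d$ features and entries of constant bit length on which the plain proximal gradient algorithm has $N\le d$. On the same dataset, VAGA with its published inertia and contraction has $N\ge 2^{\Omega(1.618^d)}$.

For $T\ge2$ tasks and $L$-bit rational data, with $L$ at least a constant multiple of $T$, the worst case over datasets and over contractions $f$ with $\|f0\|\le1$ is $N=2^{L\,\Theta(T)^d}$. For each fixed contraction with $f0=0$, the lower bound holds with $d-1$ in place of $d$. Without viscosity, the worst case is singly exponential in $d$.

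## 1 Introduction

In many applications of multitask learning, the list of selected features matters as much as the prediction error. A biologist who trains splice-site models for several organisms, for example, wants to know which sequence positions these models share. For such a user, an algorithm has finished only when its list is correct and no longer changes.

Consider $T$ regression tasks with $d$ common features, design matrices $X_t$ and responses $Y_t$. The parameter $W\in\mathbb R^{d\times T}$ has columns $w_t$, rows $W^i$ and entries $W^{i,t}$. The multitask lasso is

$$\min_W\ \frac12\sum_{t=1}^T\|X_tw_t-Y_t\|^2+\rho\sum_{i=1}^d\|W^i\|,\tag{1}$$

and feature $i$ is *selected* when $W^i\ne0$.

In [1], the authors combined inertia [4] with the viscosity technique of [2, 3]. They proved strong convergence of the resulting algorithm, VAGA, under two conditions on its iterates, and reported that it outperforms the usual proximal methods on (1). Strong convergence has since been obtained for related Tikhonov-regularized schemes [5], while FISTA itself may converge only weakly [6]. Since the $\ell_{21}$ norm is used in [1] to select features, a natural improvement would be a guarantee that the right features are found quickly. We determine how good such a guarantee can be.

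For methods without viscosity, identification in finitely many steps is known under a nondegeneracy condition [7, 8]. In [8, 9, 10], the authors bound the number of steps in terms of a gap that measures this nondegeneracy. In [11], the authors show that acceleration can interfere with identification. The gap depends on the unknown solution, and these works do not bound it by the size of the data. To our knowledge, no superpolynomial lower bound has been published for identification by ISTA or FISTA on well-conditioned instances of (1), and no doubly exponential one for viscosity methods.

Three earlier ideas enter our proofs. Building a hard instance one feature at a time goes back to the study of the lasso path in [12]. Obtaining doubly exponential numbers by repeated squaring is Khachiyan's idea in semidefinite programming; see [13]. Our upper bound is a separation bound in the spirit of [14, 15], written in the row-norm variables familiar from [16]. The main new ingredient is an identity by which one weakly correlated feature raises a small number to the power $2\lfloor T/2\rfloor$.

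### 1.1 Contributions

Our contribution has three parts. All concern nondegenerate, nearly orthonormal data, with unit step size and zero initial point. For the viscosity methods we take $\beta_n=1/(n+1)$ in this summary.

- We give a two-task dataset on which adding viscosity with $f=\kappa I$ raises the identification time from at most $d$ to doubly exponential in $d$ (Theorem 4.2).
- For $T\ge2$ tasks and $L$-bit data with $L\ge CT$, we prove $\log_2N\ge cL(2\lfloor T/2\rfloor)^{d-1}$ for every inertia sequence in $[0,1]$ and every contraction with $f0=0$. For a suitable constant contraction the exponent is $d$ (Theorem 4.3). For ISTA and FISTA, the first bound holds for $N$ in place of $\log_2N$ (Theorem 4.4).
- We prove the upper bound $O(d^4L(2T)^d)$ for $\log_2N$ with viscosity, when $\|f0\|\le1$, and for $N$ without viscosity (Theorem 4.6).

### 1.2 Outline

Section 2 describes the algorithms and the tools we use. Section 3 constructs the datasets, and Section 4 analyzes the algorithms on them. Section 5 collects the bounds and evaluates them for the parameters of [1]. Section 6 concludes.

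## 2 Preliminaries

Put $A_t=X_t^\top X_t$, $b_t=X_t^\top Y_t$ and $E_t=I-A_t$. Let $B$ be the matrix with columns $b_t$, and let $\mathcal E$ be the operator that multiplies column $t$ by $E_t$. We use the Frobenius norm on $\mathbb R^{d\times T}$ and write $\mathbf e_t$ for the unit vectors of $\mathbb R^T$.

A dataset is *$\eta$-orthonormal* if $\|E_t\|_2\le\eta$ for all $t$. **Throughout, $\eta\le1/100$.** It is an *$L$-bit dataset* if $\rho$ and all entries of $A_t$ and $b_t$ are fractions whose numerators and denominators are at most $2^L$ in absolute value.

### 2.1 Viscosity-based Gradient Algorithms

Let $\mathcal S$ be the proximal map of the regularizer. It sends a row $v$ to $(1-\rho/\|v\|)_+v$. The forward-backward operator with unit step is
$$\mathcal TW=\mathcal S(B+\mathcal EW).$$
It is an $\eta$-contraction, and its fixed point $W_*$ is the unique solution of (1).

Let $f$ be a contraction with factor $\kappa\in[0,1)$. Starting from $W_0=W_1=0$, the scheme of [1] is

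$$\begin{aligned}Z_n&=W_n+\alpha_n(W_n-W_{n-1}),\\ Q_n&=(1-\beta_n)Z_n+\beta_nfZ_n,\\ W_{n+1}&=\mathcal S(V_n),\qquad V_n=B+\mathcal EQ_n.\end{aligned}\tag{2}$$

We assume

**(H)** $\alpha_n,\beta_n\in[0,1]$ and $\beta_n\le2\beta_{n+1}$ for all $n\ge1$.

We write $\epsilon_n=(1-\kappa)\beta_n$. Scheme (2) contains the four algorithms compared in [1]:

- PGA (ISTA), with $\alpha_n=\beta_n=0$;
- AGA (FISTA), with $\beta_n=0$ and, by our convention, $\alpha_n\ge1/5$ for $n\ge2$;
- VPGA, with $\alpha_n=0$ and $\beta_n>0$;
- VAGA, with general $\alpha_n$ and $\beta_n>0$.

The experiments of [1] use

$$\alpha_n=\frac{n-1}{n+3},\qquad\beta_n=\frac1{n+1},\qquad f=0.8\,I.\tag{3}$$

### 2.2 Feature Identification

The *identification time* $N$ is the least positive integer such that $W_n$ and $W_*$ have the same nonzero rows for all $n\ge N$.

Put $V_*=B+\mathcal EW_*$. The *gap* of feature $i$ is $g_i=\|V_*^i\|-\rho$. For a selected feature, $g_i=\|W_*^i\|$. For any other feature, $-g_i$ is the slack in its optimality condition. The dataset is *nondegenerate* if $g_{\min}=\min_i|g_i|>0$.

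**Lemma 2.1.** *Let $\hat W$ solve (1) with row $i$ forced to be zero, and put $\mu=\|(B+\mathcal E\hat W)^i\|-\rho$. Then $\|W_*-\hat W\|\le2\mu_+$, and $g_i$ lies between $\mu/2$ and $2\mu$.*

*Proof.* The matrix $\mathcal T\hat W$ agrees with $\hat W$ outside row $i$, and its row $i$ has norm $\mu_+$. Hence $\|W_*-\hat W\|\le\mu_+/(1-\eta)$. It follows that $|g_i-\mu|\le2\eta\mu_+$. □

The next two published results are needed only for the upper bound.

**Lemma 2.2** (multihomogeneous Bézout theorem [17]). *Split $n$ unknowns into groups of sizes $n_1,\dots,n_r$. Consider $n$ polynomial equations, the $i$-th having degree at most $d_{il}$ in group $l$. The number of isolated complex solutions is at most the coefficient of $\prod_ly_l^{n_l}$ in $\prod_i\sum_ld_{il}y_l$.*

**Lemma 2.3** (Siegel's lemma [18, Section 2.9]). *Consider a homogeneous linear system in $M$ unknowns, of rank at most $M/2$, with integer coefficients of absolute value at most $H\ge1$. It has a nonzero integer solution with entries of absolute value at most $MH$.*

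## 3 The Hard Datasets

We specify each dataset by $\rho$, $B$ and the matrices $E_t$. These can be realized by rational samples of comparable bit length, as follows. Take the samples $\frac12I$ with responses $2b_t$. In our examples $A_t-\frac14I$ is tridiagonal and diagonally dominant, so it is a nonnegative rational combination of matrices $vv^\top$ with $v\in\{0,\pm1\}^d$. Writing each coefficient as a sum of four rational squares gives the remaining samples, with zero responses.

### 3.1 Two Tasks with a Common Design

Let $d\ge4$, $0<q\le2^{-10}$, $\rho=1$ and $j=d-1$. Put $u_i=\mathbf e_1$ for odd $i$ and $u_i=\mathbf e_2$ for even $i$. In the dataset $\mathscr F_d$, the matrix $E_1=E_2$ has the entry $q$ in positions $(i,i\pm1)$ and zeros elsewhere, and

$$B^1=2u_1,\qquad B^i=u_i\ \ (1<i<j),\qquad B^j=(1-q)u_j,\qquad B^d=2u_j.$$

This dataset is $2q$-orthonormal. Let $\phi_1=\phi_2=1,\ \phi_3=2,\dots$ be the Fibonacci numbers.

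**Proposition 3.1.** *On $\mathscr F_d$, all rows of $W_*$ are nonzero and PGA has $N\le d$. Moreover, $\|W_*\|\le2$ and $g_j\le q^{\phi_j-2}/5$.*

*Proof.* The entries of $B$ and $E_t$ are nonnegative, and $\mathcal S$ preserves the entrywise order on nonnegative matrices. So the PGA iterates increase entrywise to $W_*$.

We have $W_2^1=u_1$ and $W_2^d=u_j$. If $2\le i\le j$ and $W_i^{i-1}\ne0$, then $V_i^i\ge u_i+qW_i^{i-1}$ has norm greater than 1, so $W_{i+1}^i\neq0$. Thus every row is nonzero from $W_d$ onwards.

Put $x_i=\|W_*^i\|=\|V_*^i\|-1$. For $2\le i\le j$, write
$$V_*^i=u_i+qW_*^{i-1}+qR^i,$$
where $R^i=W_*^{i+1}$ for $i<j$ and $R^j=W_*^d-u_j$. Since $R^j=\mathcal S(2u_j+qW_*^j)-\mathcal S(2u_j)$, we have $\|R^j\|\le qx_j$.

Whenever $\|R^i\|\le x_i$, we get $x_i\le qx_{i-1}+qx_i$, and hence $x_i\le2qx_{i-1}$. By downward induction, these inequalities hold for all $2\le i\le j$. Also $x_1\le1+qx_1$. Together these bounds give $\|W_*\|\le2$.

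Next, $(1-q)x_i\le\|u_i+qW_*^{i-1}\|-1$, so
$$x_i\le\|u_i+qW_*^{i-1}\|^2-1=2q\langle u_i,W_*^{i-1}\rangle+q^2x_{i-1}^2.$$
For $3\le i\le j$, orthogonality of $u_i$ and $u_{i-1}$ gives
$$\langle u_i,W_*^{i-1}\rangle\le x_{i-1}\langle u_i,V_*^{i-1}\rangle\le qx_{i-1}(x_{i-2}+x_i)\le2qx_{i-1}x_{i-2}.$$
Therefore $x_i\le5q^2x_{i-1}x_{i-2}$. The numbers $y_i=5q^2x_i$ satisfy $y_1,y_2\le q$ and $y_i\le y_{i-1}y_{i-2}$. Hence $y_j\le q^{\phi_j}$. □

### 3.2 Many Tasks

Let $T\ge2$ and $p=\lfloor T/2\rfloor$. Fix integers $j,\ell\ge1$, and let $\lambda\le1/400$ be a power of $1/2$. Put
$$q=\lambda^5,\qquad h=\lambda^9/p,\qquad\delta=4^{-p}h,\qquad\theta_0=2^{-\ell},\qquad\tau_j=2^{-\ell(2p)^j}.$$
For $s=1,\dots,p$ and $\theta>0$, define
$$\psi_s(\theta)=\frac{\theta}{1+(1-sh)\theta},\qquad\gamma_s=(-1)^s\binom{p-1}{s-1}\delta,\qquad\pi_s=\sum_{r\ne s}\frac{\gamma_r}{(s-r)h}.$$

The following lemma shows that a sum of $p$ squares, one per task, can be flat to order $2p$.

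**Lemma 3.2.** *For every $\theta>0$,*
$$0<\sum_s\big(\pi_s+\gamma_s\psi_s(\theta)\big)^2-\sum_s\pi_s^2\le\delta^2\theta^{2p}.$$

*Proof.* From $\psi_s-\psi_r=(s-r)h\,\psi_s\psi_r$, we get
$$\sum_s\sum_{r\ne s}\gamma_s\gamma_r\psi_s\psi_r=2\sum_s\gamma_s\pi_s\psi_s.$$
So the expression in the lemma equals $(\sum_s\gamma_s\psi_s)^2$. The sum inside is a finite difference of order $p-1$ of $s\mapsto\delta/(\theta^{-1}+1-sh)$. Hence
$$\Big|\sum_s\gamma_s\psi_s\Big|=\delta\,(p-1)!\,h^{p-1}\prod_s\psi_s.$$
The claim follows from $ph\le1$ and $0<\psi_s\le\theta$. □

We have $|\gamma_s|\le h$ and $|\pi_s|\le2^{-p}$, so $\sigma=p-1+\sum_s\pi_s^2$ is at most $p$. Put
$$a_1=\dots=a_{p-1}=1,\qquad a_p=2p-\frac\sigma{8p},\qquad\rho=2p+\frac\sigma{8p}.$$
Then
$$\sum_s\pi_s^2+\sum_sa_s^2=\rho^2.\tag{4}$$

Label $2p$ of the tasks by pairs in $\{0,1\}\times\{1,\dots,p\}$. The $s$-th *output task* of feature $i$ is $(i\bmod2,s)$, and its $s$-th *input task* is $((i-1)\bmod2,s)$. Thus the output tasks of one feature are the input tasks of the next.

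The dataset $\mathscr D_j$ has $j$ features. Entries of $E_t$ and $B$ not listed below are zero.

- In the $s$-th input and output tasks of feature $i$, $E_t(i,i)=sh$.
- In the $s$-th output task of feature $i$, $B^{i,t}=a_s$. If $i<j$, then also $E_t(i,i+1)=E_t(i+1,i)=\gamma_s/a_s$.
- In the $s$-th input task of feature $i$, $B^{i,t}=\pi_s$ for $i\ge2$, and $B^{1,t}=\pi_s+\gamma_s\psi_s(\theta_0)$.

Let $t_0$ be the $p$-th output task of feature $j$. The dataset $\mathscr D_j^+$ has one more feature, which acts only in task $t_0$:
$$E_{t_0}(j+1,j+1)=\lambda,\qquad E_{t_0}(j,j+1)=E_{t_0}(j+1,j)=q,\qquad B^{j+1,t_0}=\rho+1-\lambda.$$
In $\mathscr D_j^+$ we also replace $B^{j,t_0}$ by $a_p-q$.

Each $E_t$ is block diagonal, with blocks of size at most two. In $\mathscr D_j$ we have $0\preceq E_t\preceq2phI$. The new block of $\mathscr D_j^+$ has determinant $ph\lambda-q^2=0$, so there $0\preceq E_t\preceq2\lambda I$. In both cases $A_t\preceq I$. The backtracking rule of [1, 4], started at 1, therefore keeps the unit step.

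The $\pi_s$ have the common denominator $4^p\operatorname{lcm}(1,\dots,p)=2^{O(p)}$. So both datasets have bit length
$$L=O\big(\ell+T+\log(1/\lambda)\big).\tag{5}$$

**Proposition 3.3.** *Let $W^{(0)}=0$ for $\mathscr D_j$. For $\mathscr D_j^+$, let $W^{(0)}$ have the entry 1 at $(j+1,t_0)$ and zeros elsewhere. For both datasets, all rows of $W_*$ are nonzero, $\|W_*-W^{(0)}\|\le q$, and*
$$\|V_*^j-x\,\mathbf e_{t_0}\|\le\rho+\frac{h\tau_j}4-\frac x2\qquad(0\le x\le1).\tag{6}$$

*Proof.* Let $W^{(k)}$ solve the problem with rows $k+1,\dots,j$ forced to be zero. This agrees with the given $W^{(0)}$, and $W^{(j)}=W_*$. For $k<j$, the extra feature of $\mathscr D_j^+$ is decoupled and has value 1. For $k\ge1$, let $\rho\theta_k$ be the norm of row $k$ of $W^{(k)}$.

Suppose $1\le k<j$ and $\theta_k>0$. The entry $v$ of row $k$ in its $s$-th output task satisfies the optimality condition
$$a_s-(1-sh)v=v/\theta_k.$$
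Hence $v=a_s\psi_s(\theta_k)$. Row $k+1$ of $B+\mathcal EW^{(k)}$ therefore has input entries $\pi_s+\gamma_s\psi_s(\theta_k)$ and output entries $a_s$. The same holds for $k=0$ by construction.

By (4) and Lemma 3.2, the norm of this row is $\rho+\mu$ with $0<\mu\le\delta^2\theta_k^{2p}/2$. Apply Lemma 2.1 to the problem defining $W^{(k+1)}$. By induction, for $0\le k<j$,
$$0<\rho\theta_{k+1}\le\|W^{(k+1)}-W^{(k)}\|\le\delta^2\theta_k^{2p}.$$

In particular, $\theta_{k+1}\le\theta_k/2$ and $\theta_k\le\theta_0^{(2p)^k}$. Summing the increments gives $\|W_*-W^{(k)}\|\le2\delta^2\theta_k$. For $k\ge1$ this is less than $\rho\theta_k$, so row $k$ of $W_*$ is nonzero. For $k=0$ it gives $\|W_*-W^{(0)}\|\le q$, so the extra row is nonzero too. We also obtain $g_j=\rho\theta_j\le\delta^2\tau_j\le h\tau_j/4$.

Finally, put $\nu=\|V_*^j\|=\rho+g_j\ge2$. We have $V_*^{j,t_0}\ge a_p-q\ge4\nu/5$. Thus, for $0\le x\le1$,
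$$\|V_*^j-x\,\mathbf e_{t_0}\|^2\le\nu^2-\tfrac85\nu x+x^2\le(\nu-x/2)^2,$$
which proves (6). □

## 4 Analysis of the Identification Time

We first describe the error of the iterates. We then prove the lower bounds, and after them the upper bound.

### 4.1 Error of the Iterates

**Proposition 4.1.** *Consider (2) under (H) on an $\eta$-orthonormal dataset, and put $G=W_*-fW_*$. Then*
$$\|Q_n-W_*\|\le2\beta_n\|G\|+4^{3-n}\|W_*\|\qquad(n\ge1),\tag{7}$$
$$\|Q_n-W_*+\beta_nG\|\le16\eta\beta_n\|G\|+4^{2-n}\|W_*\|\qquad(n\ge3).\tag{8}$$

*Proof.* We have
$$Q_n-W_*+\beta_nG=(1-\beta_n)(Z_n-W_*)+\beta_n(fZ_n-fW_*).$$
The norm of this matrix is at most
$$\|Z_n-W_*\|\le2\|W_n-W_*\|+\|W_{n-1}-W_*\|.$$
Also $\|W_{n+1}-W_*\|\le\eta\|Q_n-W_*\|$. Since $W_0=W_1=0$, these inequalities give (7) for $n=1,2$.

If (7) holds at $n-1$ and $n-2$, then (H) gives
$$\|Z_n-W_*\|\le\eta\big(16\beta_n\|G\|+24\cdot4^{3-n}\|W_*\|\big).$$
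This proves (8) at $n$, and (7) at $n$ follows. □

For $\beta_n=1/(n+1)$, the increments $s_n=\|W_n-W_{n-1}\|$ satisfy $s_{n+1}\le\eta(2s_n+s_{n-1})+O(n^{-2})$. Hence $s_n=O(n^{-2})$. The two conditions of [1], namely $\sum s_n^2<\infty$ and $s_n/\beta_n\to0$, therefore hold on all our datasets.

### 4.2 Lower Bounds

**Theorem 4.2.** *Run (2) on $\mathscr F_d$ under (H), with $f=\kappa I$. Feature $d-1$ is selected by $W_*$, but it is missing from $W_{n+1}$ whenever*
$$\epsilon_n\ge\max\{512\cdot4^{-n},\ q^{\phi_{d-1}-3}\}.$$
*In particular, with the parameters (3) it is missing from $W_n$ for all $9\le n\le q^{3-\phi_{d-1}}/5$. On the same dataset, PGA has $N\le d$.*

*Proof.* The claims about $W_*$ and PGA are in Proposition 3.1. The hypothesis forces $n\ge5$, and here $\beta_nG=\epsilon_nW_*$. By (8),
$$\|Q_n-(1-\epsilon_n)W_*\|\le64q\epsilon_n+32\cdot4^{-n}\le\epsilon_n/8.$$
So $V_n$ is within $q\epsilon_n/4$ of $(1-\epsilon_n)V_*+\epsilon_nB$. For $j=d-1$, this gives
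$$\|V_n^j\|\le(1-\epsilon_n)(1+g_j)+\epsilon_n(1-q)+\tfrac14q\epsilon_n\le1+g_j-\tfrac34q\epsilon_n.$$
Proposition 3.1 gives $g_j\le q\epsilon_n/5$. Thus $\|V_n^j\|\le1$ and $W_{n+1}^j=0$.

Under (3), $\epsilon_n=1/(5(n+1))$, which is at least $512\cdot4^{-n}$ for $n\ge8$. □

With more tasks, the base of the inner exponential grows linearly in $T$.

**Theorem 4.3.** *Assume (H). Feature $j$ is selected by $W_*$ but missing from $W_{n+1}$ in each of the following cases.*

*(a) The dataset is $\mathscr D_j^+$ with $\lambda\le(1-\kappa)/400$, the map $f$ is any $\kappa$-contraction with $f0=0$, and $\epsilon_n\ge\max\{512\cdot4^{-n},2\tau_j\}$.*

*(b) The dataset is $\mathscr D_j$, the map $f$ is the constant $-U$, and $\beta_n\ge\max\{512\cdot4^{-n},\tau_j\}$. Here $U$ has the entry 1 at $(j,t_0)$ and zeros elsewhere.*

*Proof.* (a) Let $\zeta_n$ be the entry $(j+1,t_0)$ of $W_*-Q_n$, and let $\xi_n$ be the norm of its remaining entries. We have $\|W_*\|\le1+q$ and $\|G\|\le3$. So (7) gives $\|Q_n-W_*\|\le38$ for all $n$.

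The row $V_n^j$ is within $2ph\xi_n=2\lambda^4q\xi_n$ of $V_*^j-q\zeta_n\mathbf e_{t_0}$. By (6) and $h\le q$, we obtain, for every $n$,
$$\zeta_n\ge\max\{\tau_j,\ 8\lambda^4\xi_n\}\quad\Longrightarrow\quad W_{n+1}^j=0.\tag{9}$$

Since $f0=0$,
$$G^{j+1,t_0}\ge(1-q)-\kappa(1+q)\ge1-\kappa-2q.$$
Applying (8) with $\eta=2\lambda$, we get
$$\zeta_n\ge(1-\kappa-2q-96\lambda)\beta_n-32\cdot4^{-n}\ge\epsilon_n/2.$$
By (7), $\xi_n\le7\beta_n$, so $8\lambda^4\xi_n\le\epsilon_n/2$. Thus (9) applies.

(b) Now $\|W_*\|\le q$, $G=W_*+U$ and $\|\mathcal E\|\le2ph\le q$. By (8),
$$\|Q_n-W_*+\beta_nU\|\le34q\beta_n.$$
Row $j$ of $\mathcal EU$ is $ph\,\mathbf e_{t_0}$. So (6) gives
$$\|V_n^j\|\le\rho+\tfrac14h\tau_j-\tfrac12ph\beta_n+68phq\beta_n\le\rho.\qquad\square$$

The same dataset forces exponentially many iterations without viscosity.

**Theorem 4.4.** *On $\mathscr D_j^+$, both PGA and AGA have*
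$$N\ge\frac{\ell\,(2p)^j}{2\log_2(1/\lambda)}.$$

*Proof.* We keep the notation $\zeta_n,\xi_n$. Implication (9) remains valid when $\beta_n=0$.

Row $j+1$ of $V_n$ is supported on task $t_0$, where its value is at least $\rho+1-q-76\lambda>\rho$. So $\mathcal S$ acts on this row as a translation. This has two consequences:

- The entry $(j+1,t_0)$ of $W_*-W_{n+1}$ is within $q\xi_n$ of $\lambda\zeta_n$.
- The remaining entries of $W_*-W_{n+1}$ have norm at most $q(|\zeta_n|+\xi_n)$.

Initially, $|\zeta_1-1|\le q$ and $\xi_1\le q$. Since $N>1$, it suffices to prove $N>n$ for every $n\ge2$ with $\lambda^{2n}\ge\tau_j$.

*PGA.* If $\xi_n\le\zeta_n$, then $\zeta_{n+1}\ge\lambda\zeta_n/2$ and $\xi_{n+1}\le2q\zeta_n\le\zeta_{n+1}$. Hence $\zeta_n\ge\max\{\lambda^{2n},\xi_n\}$ for all $n$, and (9) applies.

*AGA.* Put $M_n=|\zeta_n|+|\zeta_{n-1}|$. For $n\ge2$,
$$\zeta_{n+1}-\lambda(1+\alpha_{n+1})\zeta_n+\lambda\alpha_{n+1}\zeta_{n-1}=\omega_n,\tag{10}$$
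where
$$|\omega_n|\le2q(\xi_n+\xi_{n-1}),\qquad\xi_{n+1}\le2q(M_n+\xi_n+\xi_{n-1}).$$

We claim that $\xi_n\le4\lambda^3M_n$ and $\xi_{n-1}\le4\lambda M_n$ for $n\ge2$. This holds at $n=2$, because $M_2\ge1/2$ and $\xi_1,\xi_2\le4q$.

Suppose it holds at $n$. Then $\xi_n+\xi_{n-1}\le M_n$, so $|\omega_n|\le2qM_n$ and $\xi_{n+1}\le4qM_n$. From (10) and $\alpha_{n+1}\ge1/5$,
$$\tfrac15\lambda M_n\le M_{n+1}+2qM_n.$$
Thus $M_{n+1}\ge\lambda^2M_n$, which gives the claim at $n+1$.

Now add $3\lambda$ times (10) at $n$ to (10) at $n+1$. The left side becomes
$$\zeta_{n+2}+\lambda(2-\alpha_{n+2})\zeta_{n+1}+\big(\lambda\alpha_{n+2}-3\lambda^2(1+\alpha_{n+1})\big)\zeta_n+3\lambda^2\alpha_{n+1}\zeta_{n-1}.$$
All four coefficients lie in $[\lambda^2/2,1]$. Let $K$ be the largest of $|\zeta_{n-1}|,\dots,|\zeta_{n+2}|$. The right side has absolute value at most $5qK$.

One of the four numbers $\zeta_k$ equals $\pm K$. If it equals $-K$, the other three terms sum to at least $\lambda^2K/2-5qK\ge3\lambda^3K$. In either case, some $k\in\{n-1,\dots,n+2\}$ has $\zeta_k\ge\lambda^3K$.

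Since $\xi_k\le2K$ and $K\ge M_n/2\ge\lambda^{2n-4}/4$, we get $\zeta_k\ge\max\{\lambda^{2n},8\lambda^4\xi_k\}$. By (9), $N>k+1\ge n$. □

### 4.3 Upper Bounds

We next bound the gap from below in terms of the size of the data.

**Proposition 4.5.** *Every nondegenerate $\eta$-orthonormal $L$-bit dataset satisfies*
$$\log_2(1/g_{\min})\le C\,d^4L(2T)^d,$$
*where $C$ is an absolute constant.*

*Proof.* Fix a feature $i$, and take $\hat W$ and $\mu\ne0$ from Lemma 2.1. Put $z=(\rho+\mu)^2-\rho^2$. Since $\|\hat W\|\le2\|B\|$, we have $|z|\le(2\|B\|+\rho)|\mu|$. It therefore suffices to bound $|z|$ from below.

Let $S$ be the set of nonzero rows of $\hat W$, and let $k=|S|\le d-1$. If $k=0$, then $z$ is a nonzero rational with denominator at most $2^{2L(T+1)}$. So assume $k\ge1$.

*Step 1: a rational parametrization.* For $\theta\in\mathbb C^S$, let $w_t(\theta)$ be the vector supported on $S$ that solves
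$$(w_t)_l=\theta_l\,r_{t,l}\quad(l\in S),\qquad r_t=b_t-A_tw_t.\tag{11}$$
Write $\Theta=\operatorname{diag}(\theta)$, and let $A_{t,S}$ be the principal submatrix of $A_t$ on $S$. The solution is unique when $\Delta_t=\det(I+\Theta A_{t,S})\ne0$. Define
$$\Phi_l(\theta)=\sum_tr_{t,l}^2-\rho^2\qquad(l\in S\cup\{i\}).$$

At $\hat\theta_l=\|\hat W^l\|/\rho$, equations (11) are the optimality conditions of $\hat W$. So $\Phi_S(\hat\theta)=0$ and $\Phi_i(\hat\theta)=z$. For $l,l'\in S$,
$$\frac{\partial\Phi_l}{\partial\theta_{l'}}=-2\sum_tr_{t,l}\big[(A_{t,S}^{-1}+\Theta)^{-1}\big]_{ll'}\,r_{t,l'}.$$
This matrix is negative definite at $\hat\theta$, because $\sum_tr_{t,l}^2=\rho^2>0$ for each $l\in S$.

*Step 2: the degree of the image.* Let $\Omega$ be the set where all $\Delta_t$ and the Jacobian determinant of $\Phi_S$ are nonzero. The Zariski closure of $\Phi(\Omega)$ is an irreducible hypersurface $\mathcal Z\subset\mathbb C^{k+1}$. Let $D_0$ be its degree.

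The set $\Phi(\Omega)$ contains a dense Zariski-open subset of $\mathcal Z$. So a general line meets $\mathcal Z$ in $D_0$ points, all in $\Phi(\Omega)$. The condition that $\Phi$ lies on this line consists of $k$ equations of degree at most two in the entries of the $w_t$.

Adjoin these to the $kT$ equations (11). Since $\Phi$ is locally injective on $\Omega$, each of the $D_0$ points gives an isolated solution. Apply Lemma 2.2 with one group for all entries of the $w_t$ and one group for each $\theta_l$. The coefficient of $y^{kT}\prod_ly_l$ in $(2y)^k\prod_l(y+y_l)^T$ is $(2T)^k$. Hence $D_0\le(2T)^k$.

*Step 3: a relation with small coefficients.* By Cramer's rule, $r_{t,l}\Delta_t$ and $\Delta_t$ are determinants of size at most $d$ with entries affine in $\theta$. The data of one task have a common denominator at most $2^{L(d^2+d)}$. Clearing denominators gives $\Phi_l=P_l/P_0$, with integer polynomials whose coefficient vectors have $\ell_1$ norm at most $H=2^{O(d^3TL)}$.

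Put $D=2(k+1)(2T)^k$. The polynomials $R$ of degree at most $D$ in $k+1$ variables form a space of dimension $M=\binom{D+k+1}{k+1}$. Those vanishing on $\mathcal Z$ form a subspace of dimension
$$\binom{D-D_0+k+1}{k+1}\ge M(1-D_0/D)^{k+1}\ge M/2.$$
Thus the identity $P_0^D\,R(\Phi)=0$ is a linear system of rank at most $M/2$ in the coefficients of $R$. Its entries are integers of absolute value at most $H^D$. Lemma 2.3 gives a nonzero integer polynomial $R$ with $R(\Phi)=0$ and coefficients of absolute value at most $MH^D$.

*Step 4: specialization.* Write $R=\sum_\nu R_\nu(y_i)\,y_S^\nu$, and let $e$ be the least $|\nu|$ with $R_\nu\ne0$. By the inverse function theorem, $\Phi_i=\varphi(\Phi_S)$ near $\hat\theta$, where $\varphi$ is continuous and $\varphi(0)=z$.

Divide the identity $R(sy_S,\varphi(sy_S))=0$ by $s^e$ and let $s\to0$. We obtain $\sum_{|\nu|=e}R_\nu(z)y_S^\nu=0$ for all $y_S$. So $z$ is a nonzero root of some nonzero $R_\nu$.

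Cauchy's bound gives $|z|\ge1/(1+MH^D)$. Finally, $\log_2(MH^D)=O(d^4L(2T)^d)$. □

**Theorem 4.6.** *On every nondegenerate $\eta$-orthonormal $L$-bit dataset, and for any $\alpha_n\in[0,1]$, scheme (2) satisfies the following bounds with absolute constants.*

*(a) If $\beta_n=0$, then $N=O(d^4L(2T)^d)$.*

*(b) If $\beta_n=1/(n+1)$ and $\|f0\|\le1$, then $\log_2N=O(d^4L(2T)^d)$.*

*Proof.* The iterate $W_{n+1}$ has the correct nonzero rows whenever $\|V_n-V_*\|<g_{\min}$. By (7),
$$\|V_n-V_*\|\le\beta_n\|G\|+4^{-n}\|W_*\|.$$
Moreover, $\|W_*\|\le2\|B\|\le2^{L+1}\sqrt{dT}$ and $\|G\|\le2\|W_*\|+\|f0\|$. Both claims now follow from Proposition 4.5. □

## 5 Results and Discussion

The bounds combine as follows.

**Corollary 5.1.** *Fix $0<\eta\le1/100$ and $0\le\kappa<1$. There are $c,C>0$, depending only on $\eta$ and $\kappa$, such that the following holds for $T,d\ge2$ and $L\ge CT$. Put $p=\lfloor T/2\rfloor$. For VPGA and VAGA, take $\beta_n=1/(n+1)$ and any $\alpha_n\in[0,1]$. Then the worst case of scheme (2) over nondegenerate $\eta$-orthonormal $L$-bit datasets obeys these bounds.*

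| Algorithm | Quantity | Lower bound | Upper bound |
|---|---|---|---|
| PGA, AGA | $N$ | $cL(2p)^{d-1}$ | $Cd^4L(2T)^d$ |
| VPGA, VAGA, any fixed $\kappa$-contraction with $f0=0$ | $\log_2N$ | $cL(2p)^{d-1}$ | $Cd^4L(2T)^d$ |
| VPGA, VAGA, worst $\kappa$-contraction with $\lVert f0\rVert\le1$ | $\log_2N$ | $cL(2p)^d$ | $Cd^4L(2T)^d$ |

*Proof.* Fix $\lambda\le\min\{\eta/2,(1-\kappa)/400\}$. By (5), we may take $\ell$ proportional to $L$. Apply Theorems 4.4 and 4.3(a) with $j=d-1$, and Theorem 4.3(b) with $j=d$. In Theorem 4.3, take $n+1=\lfloor(1-\kappa)/(2\tau_j)\rfloor$, which satisfies the hypotheses when $C$ is large. The upper bounds are Theorem 4.6. □

In the last row, $N=2^{L\,\Theta(T)^d}$. For each fixed $d$, this row gives the exact order $\log_2N=\Theta(LT^d)$.

At least two tasks are needed for such behavior. For $T=1$, the nonzero entries of $\hat W$ in Lemma 2.1 solve a rational linear system. Cramer's rule then gives $g_{\min}\ge2^{-O(d^3L)}$. In that case $N$ is polynomial without viscosity and at most singly exponential with it.

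The next table evaluates Theorem 4.2 for $q=2^{-10}$, where the Gram matrix has condition number below $1.004$. The values $d=19$ and $d=28$ are the dimensions of the Parkinsons and School datasets used in [1]. The entries are proved bounds for $\mathscr F_d$ with unit step, not measurements.

| $d$ | PGA | VAGA with parameters (3) |
|---|---|---|
| 10 | $N\le10$ | $N>2^{307}$ |
| 19 | $N\le19$ | $N>2^{25807}$ |
| 28 | $N\le28$ | $N>2^{1964147}$ |

These results concern the exact set of features in exact arithmetic. The missed row is extremely small, as Proposition 4.1 shows it must be. They do not contradict the prediction errors reported in [1].

## 6 Conclusions

On nondegenerate, nearly orthonormal data, with unit step and $\beta_n=1/(n+1)$, the convergence theorem for VAGA can be strengthened to identification of the features in finite time. For two or more tasks, the worst-case time is doubly exponential in the number of features. No inertia sequence in $[0,1]$ and no contraction fixing the origin avoids this. Without viscosity the worst case is singly exponential, and on one explicit family the plain proximal gradient algorithm needs at most $d$ iterations.

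Two gaps remain. The base of the inner exponential is located only between $2\lfloor T/2\rfloor$ and $2T$. In the first two rows of Corollary 5.1, the bounds also differ by one power of $T$.

## References

[1] *VAGA: Viscosity-based Accelerated Gradient Algorithm for Regularized Multitask Learning Framework with Convergence Guarantee and Applications*, thesis Chapter 4. See also M. Verma, D. R. Sahu and K. K. Shukla, Applied Intelligence 48 (2018).

[2] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000).

[3] D. R. Sahu, Q. H. Ansari and J.-C. Yao, The prox-Tikhonov-like forward-backward method and applications, Taiwanese J. Math. 19 (2015).

[4] A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009).

[5] S. C. László, A proximal-gradient inertial algorithm with Tikhonov regularization: strong convergence to the minimal norm solution, arXiv:2407.10350.

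[6] *FISTA converges only weakly*, arXiv:2612.10287.

[7] W. L. Hare and A. S. Lewis, Identifying active constraints via partial smoothness and prox-regularity, J. Convex Anal. 11 (2004).

[8] J. Liang, J. Fadili and G. Peyré, Activity identification and local linear convergence of forward-backward-type methods, SIAM J. Optim. 27 (2017).

[9] J. Nutini, M. Schmidt and W. Hare, "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern?, Optim. Lett. 13 (2019).

[10] Y. Sun, H. Jeong, J. Nutini and M. Schmidt, Are we there yet? Manifold identification of gradient-related proximal methods, AISTATS (2019).

[11] G. Bareilles and F. Iutzeler, On the interplay between acceleration and identification for the proximal gradient algorithm, Comput. Optim. Appl. 77 (2020).

[12] J. Mairal and B. Yu, Complexity analysis of the Lasso regularization path, ICML (2012).

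[13] G. Pataki and A. Touzov, How do exponential size solutions arise in semidefinite programming?, SIAM J. Optim. 34 (2024).

[14] G. Jeronimo, D. Perrucci and E. Tsigaridas, On the minimum of a polynomial function on a basic closed semialgebraic set and applications, SIAM J. Optim. 23 (2013).

[15] M. Safey El Din and É. Schost, Bit complexity for multi-homogeneous polynomial system solving: application to polynomial minimization, J. Symbolic Comput. 87 (2018).

[16] F. Bach, Consistency of the group Lasso and multiple kernel learning, J. Mach. Learn. Res. 9 (2008).

[17] A. Morgan and A. Sommese, A homotopy for solving general polynomial systems that respects m-homogeneous structures, Appl. Math. Comput. 24 (1987).

[18] E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*, Cambridge University Press (2006).
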